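# A SHORT PROOF OF THE SPECTRAL–RIDGE EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The double-descent peak of ridge regression can be lowered by a larger penalty or by a steeper covariance spectrum. A recent theorem states that the two changes are interchangeable: at weak ridge, the deterministic equivalent of the noise risk near interpolation depends, to leading order, only on the product of the penalty and the sum of the inverse eigenvalues. However, the known proof needs two expansions, bounds on their remainders, and a separate localization of the fixed point. Here, we give a proof that needs none of these. The fixed-point equation supplies two positive numbers whose difference is known exactly and whose product is known up to the smallest shrinkage factor. Their sum gives the noise curve, and their minimum controls the error. The argument takes a few lines and proves the full theorem, with a smaller error constant and on a larger range of sample sizes. We also shorten the proof of the companion criterion for the existence of a noise peak, and show that this peak is unique.

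## 1 INTRODUCTION

How the covariance of the inputs interacts with regularization is a basic question in the theory of linear prediction. The interaction is most visible when the number of samples $n$ is close to the dimension $d$, where the amplification of label noise produces the double-descent peak (Belkin et al., 2019; Hastie et al., 2022). The standard tool for describing this peak is the deterministic equivalent (DE) of the noise risk, which is defined through an implicit equation in all the eigenvalues $\mu_1,\dots,\mu_d$.

The main theorem of Anonymous (2026) reduces this dependence to one number. When the ridge penalty $\lambda$ is weak, the DE near interpolation is approximately

$$\frac{\sigma^2 d}{\sqrt{(n-d)^2+4\lambda S_1}},\qquad S_1:=\sum_{k=1}^d\frac1{\mu_k},$$

where $\sigma^2$ is the noise variance. A change of the spectrum can therefore be traded for a change of $\lambda$. The proof, however, is perturbative, and most of its length is spent on the error terms created by an initial expansion.

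We avoid these terms by leaving the equation unexpanded. Each quantity in the DE is a sum of positive terms involving shrinkage factors, and these factors lie between their minimum $c$ and one. Replacing them by these two values bounds the noise risk from both sides. One more inequality shows that $c$ is close to one.

The paper makes two contributions.

- **A short proof of the equivalence at full strength.** We prove Theorem 1 of Anonymous (2026) directly from the definition of the DE, without calculus or auxiliary results (Section 4, Theorem 1). The error constant grows linearly with the width of the peak region, where the earlier one grows quadratically. The estimate also holds at all sample sizes above that region.
- **A shorter proof of the peak criterion.** For power-law spectra in the continuum limit, we read the disappearance of the peak from a quotient of two monotone functions, without computing the slope of the curve (Section 5, Theorem 2). The same quotient shows that there is never more than one peak (Corollary B.1).

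## 2 RELATED WORK

**Spectral–ridge equivalence.** The equivalence and the peak criterion are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep several of their ingredients and rederive each one. For Theorem 1, these are the splitting of the denominator of the risk (their Section 4) and the identity $(A+B)^2=(A-B)^2+4AB$ (their Eq. (24)). They apply this identity to a linearized sum, whereas we apply it to the exact sum. For Theorem 2, we keep their first integral identity and their way of obtaining a maximum from the limits at the two ends of the curve (their Appendix C). Our change is in the proof of monotonicity.

**Deterministic equivalents and the effective ridge.** The DE goes back to work including Dobriban & Wager (2018), Canatar et al. (2021), and Hastie et al. (2022). For equal eigenvalues, its fixed point solves a quadratic equation. Bach (2024) combines this solution with Jensen's inequality to bound the fixed point for general spectra, and Jacot et al. (2020) give elementary bounds on the fixed point and its derivative. These general bounds involve the trace of the covariance, while the shape of the peak requires the trace of its inverse. The ratio $\gamma$ used in Section 5 is the usual overfitting parameter of this literature (Canatar et al., 2021), and Kim (2026) interprets $1-\gamma$ as a replicon eigenvalue.

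**Shape of the variance curve.** Rizzi et al. (2026) describe how power-law anisotropy damps the variance peaks of kernel regression. Lin & Dobriban (2021) prove unimodality results for the variance under an optimally tuned penalty. In contrast, Corollary B.1 holds the penalty fixed. Its proof adapts the standard fact that a positive affine function divided by a positive convex function is quasiconcave (Boyd & Vandenberghe, 2004, Section 3.4).

## 3 MODEL AND NOISE CURVE

Consider the estimator minimizing $\|y-Xw\|^2+\lambda\|w\|^2$, with $\lambda>0$. The $n$ inputs have a covariance with eigenvalues $\mu_1,\dots,\mu_d>0$, and the labels carry noise of variance $\sigma^2>0$. The effective ridge $\kappa>0$ and the shrinkage factors $C_k\in(0,1)$ are defined by

$$n=\frac{\lambda}{\kappa}+\sum_{k=1}^d C_k,\qquad C_k:=\frac{\mu_k}{\mu_k+\kappa}. \tag{1}$$

Each real $n>0$ determines exactly one $\kappa$, because the right side is a decreasing bijection of $(0,\infty)$ onto itself. The DE of the prediction error caused by the label noise is

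$$\mathcal V(n)=\sigma^2\,\frac{\mathrm{df}_2}{n-\mathrm{df}_2},\qquad \mathrm{df}_2:=\sum_{k=1}^d C_k^2 . \tag{2}$$

Following Anonymous (2026), we refer to $\mathcal V$ as the noise risk and to its graph as the noise curve. The theorem to be proved is a statement about Eqs. (1)–(2), so no result on random matrices is needed.

## 4 SHRINKAGE FACTORS AND THE EQUIVALENCE CONDITION

To see where the square root in the noise curve comes from, consider the two positive numbers

$$A:=\frac{\lambda}{\kappa},\qquad B:=\sum_k(1-C_k)=\kappa\sum_k\frac{C_k}{\mu_k}. \tag{3}$$

Their difference is $n-d$ by Eq. (1), and their product is $\lambda\sum_k C_k/\mu_k$. When all $C_k$ are close to one, the product is close to $\lambda S_1$, so the sum $A+B$ is close to

$$D:=\sqrt{(n-d)^2+4\lambda S_1}.$$

In the same situation, the denominator of Eq. (2) is close to $A+B$ and its numerator is close to $d$. This suggests the *leading curve* $d/D$.

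Let $\kappa_0:=\sqrt{\lambda/S_1}$ and $\mu_{\min}:=\min_k\mu_k$. Each use of "close" above becomes a two-sided inequality once we bound $C_k$ by its smallest value and by one. This gives the following theorem (Appendix A).

**Theorem 1** (Spectral–ridge equivalence with explicit constants)**.** *Take any positive spectrum, $\lambda>0$, and $L\ge0$ with $\eta:=(2L+1)\kappa_0/\mu_{\min}<1$. Then every $n\ge d-2L\sqrt{\lambda S_1}$ satisfies*

$$(1-\eta)^2\,\frac dD\;\le\;\frac{\mathcal V(n)}{\sigma^2}\;\le\;(1-\eta)^{-3/2}\,\frac dD. \tag{4}$$

*In particular, uniformly on the peak region $|n-d|\le 2L\sqrt{\lambda S_1}$,*

$$\frac{\mathcal V(n)}{\sigma^2}=\big(1+O(\kappa_0/\mu_{\min})\big)\,\frac{d}{\sqrt{(n-d)^2+4\lambda S_1}}, \tag{5}$$

*where the error term has absolute value at most $4\eta$ once $\eta\le1/2$.*

*Two spectra of dimension $d$, each with its own penalty, share a leading curve exactly when their products $\lambda S_1$ are equal. For $\mu_k=k^{-\alpha}$ and $S_1(\alpha):=\sum_k k^\alpha$, the only penalty that gives the exponent $\alpha$ the leading curve of $(\alpha+\Delta\alpha,\lambda)$ is*

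$$\lambda_{\mathrm{eq}}=\lambda\,\frac{S_1(\alpha+\Delta\alpha)}{S_1(\alpha)}. \tag{6}$$

Both the error constant $4(2L+1)$ and the threshold on $\kappa_0/\mu_{\min}$ depend on $L$ alone. Theorem 1 therefore contains the original statement, including its uniformity in the dimension and the spectrum. Since Eq. (4) has no upper restriction on $n$, it also follows the noise curve from the peak down to the least-squares regime, where $d/D\simeq d/(n-d)$. Table 1 compares the two proofs.

Table 1: The steps in the two proofs of Eq. (5).

| Step | Anonymous (2026, Appendix B) | Appendix A |
|---|---|---|
| Spectral sums | Two expansions and two remainder bounds, Eqs. (20)–(22) | No expansion |
| Square root | Identity carrying both remainders, Eqs. (23)–(24) | Same identity, with no remainder |
| Size of $\kappa$ | Sign test at a trial point, Eq. (25) | $\min(A,B)\le\sqrt{AB}$ |
| Error in the risk | Remainder, Lipschitz, and numerator estimates, Eqs. (26)–(28) | $\min_j C_j\le C_k\le1$ |
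| Error constant | Quadratic in $L$ | $4(2L+1)$ |

## 5 EXISTENCE AND UNIQUENESS OF THE NOISE PEAK

Theorem 1 describes the peak at weak ridge. The second theorem of Anonymous (2026) decides when a power-law spectrum has a peak at all. Put $\mu_k=k^{-\alpha}$, $n=ud$, $\lambda=rd^{1-\alpha}$, and $\kappa=\tau d^{-\alpha}$. Replacing the Riemann sums in Eqs. (1)–(2) by integrals defines the continuum noise curve,

$$u=J_1+\frac r\tau,\qquad \mathcal V_\infty(u)=\sigma^2\frac{J_2}{u-J_2},\qquad J_j:=\int_0^1\frac{\mathrm dx}{(1+\tau x^\alpha)^j}. \tag{7}$$

As $\tau$ increases over $(0,\infty)$, the sample ratio $u$ decreases continuously and strictly from infinity to zero. We reprove the following criterion for this curve (Appendix B).

**Theorem 2** (Peak criterion)**.** *Let $\alpha\ge0$ and $r>0$. If $(\alpha-1)r\ge1$, then $\mathcal V_\infty$ decreases strictly on $(0,\infty)$. If $(\alpha-1)r<1$, and so whenever $\alpha\le1$, then $\mathcal V_\infty$ attains its maximum in $(0,\infty)$. For $\alpha=1$, the only maximizer is $u=1$.*

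The longest calculation in the original proof establishes the monotonicity. It differentiates $\mathcal V_\infty$, which brings in a third integral $J_3$, a second integral identity, and a sign estimate. We work instead with $\gamma:=J_2/u$, of which $\mathcal V_\infty=\sigma^2\gamma/(1-\gamma)$ is an increasing function. One integration by parts gives

$$\alpha\gamma=\alpha-1-\frac{(\alpha-1)r-\tau/(1+\tau)}{\tau u}. \tag{8}$$

The denominator increases with $\tau$. When $(\alpha-1)r\ge1$, the numerator is positive and decreases, so the monotonicity is immediate. Moreover, the denominator is convex in $\tau/(1+\tau)$, which extends the uniqueness of the peak beyond $\alpha=1$ (Corollary B.1).

## 6 DISCUSSION

We have derived the spectral–ridge equivalence from the difference and the product of two terms in the fixed-point equation. The derivation also explains the combination $\lambda S_1$. The penalty term $A$ carries a factor $1/\kappa$, the spectral term $B$ carries a factor $\kappa$, and these factors cancel in the product. The remaining dependence on $\kappa$ is through the shrinkage factors, so the smallest of them controls the whole error.

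**Limitations.** Like the original theorems, ours concern the DE and its continuum limit. They do not estimate the distance between the DE and the risk of a finite random design. The bound in Eq. (4) becomes uninformative when $\kappa_0$ is comparable to $\mu_{\min}$, which a single very small eigenvalue can cause. Corollary B.1 is specific to the continuum power law.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain complete proofs, starting from Eqs. (1)–(2) and Eq. (7), respectively. No claim depends on a numerical computation.

## AI USE STATEMENT

The proofs and the text were produced by an AI system. They have not been checked in a proof assistant.

## REFERENCES

Anonymous. Power-law data spectra as implicit regularization in learning. Under review at ICLR 2027, 2026.

Francis Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM Journal on Mathematics of Data Science*, 6(1):26–50, 2024.

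Mikhail Belkin, Daniel Hsu, Siyuan Ma, and Soumik Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proceedings of the National Academy of Sciences*, 116(32):15849–15854, 2019.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Abdulkadir Canatar, Blake Bordelon, and Cengiz Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 12:2914, 2021.

Edgar Dobriban and Stefan Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics*, 46(1):247–279, 2018.

Trevor Hastie, Andrea Montanari, Saharon Rosset, and Ryan J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, 50(2):949–986, 2022.

Arthur Jacot, Berfin Şimşek, Francesco Spadaro, Clément Hongler, and Franck Gabriel. Kernel alignment risk estimator: Risk prediction from training data. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

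Gilhan Kim. Universal law of double descent from a single eigenvalue. *arXiv preprint arXiv:2612.47897*, 2026.

Licong Lin and Edgar Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. *Journal of Machine Learning Research*, 22, 2021.

Lorenzo Rizzi, Arie Wortsman Zurich, and Bruno Loureiro. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. *arXiv preprint arXiv:2608.28564*, 2026.

## A PROOF OF THEOREM 1

This appendix first bounds the noise risk through the smallest shrinkage factor, $c:=\mu_{\min}/(\mu_{\min}+\kappa)$, and then shows that $c\ge1-\eta$.

Recall $A=\lambda/\kappa$ and $B=\sum_k(1-C_k)=\kappa\sum_kC_k/\mu_k$. Equation (1) reads $A-B=n-d$. Since $c\le C_k\le1$,

$$\begin{aligned}
\mathrm{df}_2&=\sum_kC_k^2&&\in[c^2d,\;d],\\
n-\mathrm{df}_2&=A+\sum_kC_k(1-C_k)&&\in[c(A+B),\;A+B],\\
(A+B)^2&=(n-d)^2+4\lambda\sum_k\frac{C_k}{\mu_k}&&\in[cD^2,\;D^2].
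\end{aligned}$$

The second equality is Eq. (1), and the third is $(A+B)^2=(A-B)^2+4AB$. The last two lines place $n-\mathrm{df}_2$ in $[c^{3/2}D,D]$, so

$$c^2\,\frac dD\le\frac{\mathcal V(n)}{\sigma^2}\le c^{-3/2}\,\frac dD. \tag{9}$$

Next, $AB\le\lambda S_1$ gives $\min(A,B)\le\sqrt{\lambda S_1}$, and by assumption $B-A=d-n\le2L\sqrt{\lambda S_1}$. Hence

$$(1-c)\,\mu_{\min}S_1=c\kappa S_1\le B\le(2L+1)\sqrt{\lambda S_1}=\eta\,\mu_{\min}S_1. \tag{10}$$

Thus $c\ge1-\eta$, and Eq. (9) gives Eq. (4).

The remaining statements follow directly. For $0\le\eta\le1/2$, we have $(1-\eta)^2\ge1-2\eta$ and $(1-\eta)^{-3/2}\le1+4\eta$, the latter by convexity and the values at the two endpoints. This proves Eq. (5). At fixed $d$, the product $\lambda S_1$ determines the leading curve, and the value $d/(2\sqrt{\lambda S_1})$ of that curve at $n=d$ determines the product. For power laws, equality of the products reads $\lambda_{\mathrm{eq}}S_1(\alpha)=\lambda S_1(\alpha+\Delta\alpha)$, which is Eq. (6). □

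## B PEAK CRITERION AND UNIQUENESS

This appendix derives Eq. (8), reads Theorem 2 from it, and then proves that the peak is unique. We write

$$\rho:=(\alpha-1)r,\qquad s:=\frac{\tau}{1+\tau},\qquad N:=\tau u=r+\int_0^1\frac{\mathrm dx}{\tau^{-1}+x^\alpha}.$$

Both $s$ and $N$ are positive and increase strictly with $\tau$. Since $0<J_2\le J_1<u$, the ratio $\gamma=J_2/u$ lies in $(0,1)$, where $\mathcal V_\infty=\sigma^2\gamma/(1-\gamma)$ increases strictly with $\gamma$. It therefore suffices to study $\gamma$.

*Proof of Theorem 2.* Integration by parts gives

$$J_1=\frac1{1+\tau}+\alpha\int_0^1\frac{\tau x^\alpha\,\mathrm dx}{(1+\tau x^\alpha)^2}=\frac1{1+\tau}+\alpha(J_1-J_2).$$

Multiplying by $\tau$ and inserting $\tau J_1=N-r$ and $\tau J_2=\gamma N$, we obtain Eq. (8) in the form

$$\alpha\gamma=\alpha-1-\frac{\rho-s}{N}. \tag{11}$$

If $\rho\ge1$, then $\alpha>1$, and $\rho-s$ is positive and decreasing. By Eq. (11), $\gamma$ increases strictly with $\tau$, so $\mathcal V_\infty$ decreases strictly with $u$.

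If $\rho<1$, we show that the continuous function $\gamma$ takes a value above its limits at both ends of $(0,\infty)$, and hence attains a maximum. The bound $0<\gamma\le\tau J_2/r$ shows that the limit at $\tau\to0$ is zero. For the limit at $\tau\to\infty$, there are two cases.

- For $\alpha\ge1$, monotone convergence gives $N\to\infty$, while $\rho-s\to\rho-1<0$. By Eq. (11), $\gamma$ approaches $1-1/\alpha\ge0$ strictly from above.
- For $\alpha<1$, the integrand of $\tau J_2$ tends to zero for $x>0$ and is bounded by the integrable function $x^{-\alpha}$. By dominated convergence, $\gamma$ approaches zero, again strictly from above.

Finally, at $\alpha=1$ we have $N=r+\log(1+\tau)$, and Eq. (11) gives $1/\gamma=(1+1/\tau)N$. Its derivative in $\tau$ is $1/\tau-N/\tau^2=(1-u)/\tau$. This changes sign once, from negative to positive, at $u=1$, which is therefore the only maximizer. □

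The same identity excludes a second peak.

**Corollary B.1** (Uniqueness of the noise peak)**.** *Let $\alpha\ge0$, $r>0$, and $(\alpha-1)r<1$. There is a $u_*>0$ such that $\mathcal V_\infty$ increases strictly on $(0,u_*]$ and decreases strictly on $[u_*,\infty)$.*

*Proof.* Use $s\in(0,1)$ as the variable, with primes for derivatives in $s$. For $\alpha>0$, put $b(x):=1-x^\alpha$. Then

$$N=r+\int_0^1\frac{s\,\mathrm dx}{1-sb},\qquad N'=\int_0^1\frac{\mathrm dx}{(1-sb)^2}>0,\qquad N''=\int_0^1\frac{2b\,\mathrm dx}{(1-sb)^3}>0.$$

By Eq. (11), $\gamma'$ has the sign of $P:=N-(s-\rho)N'$. This function is positive for $s\le\rho$. For $s>\rho$ it decreases strictly, because $P'=-(s-\rho)N''$.

For $\alpha=0$, Eq. (7) gives $\gamma=s(1-s)/(r+s)$, whose derivative has the sign of the strictly decreasing function $r-2rs-s^2$.

In both cases, $\gamma'$ has at most one zero, and it is positive before that zero and negative after it. The zero exists by Theorem 2. Since $u$ is strictly monotone in $s$, the claim follows. □
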